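\documentclass[a4paper,12pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry, enumitem, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}

\title{Self-Imposed Bet Limits:\\ Continuous Poker with No-Limit Raises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study von Neumann's two-player continuous poker (independent uniform hands, one betting round, unlimited stacks, and a check ends the hand) when the opening bet may be followed by up to $k$ raises of arbitrary size. For every finite $k$ and any limits on the opening bet, we express the value through the least norm in a recursively defined convex subset of $L^2$. The case $k=0$ is Spears's formula for Limit Continuous Poker. With unrestricted opening bets, these values converge to the value of the game with no cap on raises. Our main result is that raising makes bet limits appear by themselves. For every $k\ge1$, including $k=\infty$, the bettor loses nothing by confining his opening bets to between $0.3$ and $200$ pots, and no optimal strategy bets outside this range. The lower bound improves to $0.45$ when $k$ is odd or infinite. Without raises, by contrast, every limit is costly. For one raise we construct a Nash equilibrium, prove that its bet sizes fill exactly one compact interval, and characterize it by a linear integral equation with free endpoints.
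\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Which bet sizes does a poker player need? In the classical no-limit model, he needs all of them. His marginal hands bet arbitrarily little and his best hands bet arbitrarily much, so any minimum or maximum costs him money. In that model, however, the opponent can only call or fold.

In this paper, we let both players raise by arbitrary amounts. We determine the value of the resulting games and find that the answer changes. A single possible raise is enough to make the bettor observe both a minimum and a maximum bet, although the rules impose neither.

\subsection{Related Work and Background}

\subsubsection{Continuous Poker without Raises}

Von Neumann \cite{vnm} solved the game with one bet size, and Newman \cite{newman} solved it with unrestricted sizes. Our starting point is Limit Continuous Poker (LCP), introduced by Spears \cite{spears}, in which the bet must lie between $L$ and $U$ times the pot. Spears obtained the value
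\begin{equation}\label{eq:spears}
\frac{1-r^3-t^3}{14-2(r^3+t^3)},\qquad r=\frac{L}{1+L},\quad t=\frac1{1+U}.
\end{equation}
It equals Newman's $1/14$ only when $L=0$ and $U=\infty$. For finite decks, Krityakierne, Thanatipanonda and Zeilberger \cite{ktz} observed in computations that the value stops growing beyond some maximum bet that depends on the deck. Formula \eqref{eq:spears} shows that this effect disappears for continuous hands.

\subsubsection{Continuous Poker with Raises}

Continuous models with raises go back to Bellman and Blackwell \cite{bb} and Karlin and Restrepo \cite{kr}. Cutler \cite{cutler} treated repeated pot-sized raises. The closest work is that of Ferguson, Ferguson and Gawargy \cite{ffg}, who added raises to von Neumann's model, and Chen and Ankenman \cite{ca}, who solved many limit games with raises and several no-limit games without them. In these continuous models with raises, the rules prescribe the size of a raise. We know of no earlier solution in which the players choose both the bet and the raise freely.

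Players have a rule of thumb that on the last round, when a check would end the hand, one should not bet less than about half the pot. A version of it is built into the poker agent of \cite{pokerskill}. Our lower bound of $0.45$ pots is a rigorous counterpart of this rule.

\subsubsection{Borrowed Tools}

Our strategies use the classical bluffing and defending frequencies that make an opponent indifferent \cite{ca}. We compare ranges by majorization \cite{hlp}. The duality between covers and mixtures below is analogous to Fulkerson's blocking duality \cite{fulkerson}. The bound on large bets uses a dilation argument in the spirit of Derrick \cite{derrick}, and the one-raise game is treated as an obstacle problem with smooth fit.

\subsection{Our Contributions}

All results concern the games of Section \ref{sec:game}, in which a check ends the hand and a raise may have any positive size.

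\begin{itemize}
\item \textbf{Game Value:} For every finite cap $k$ on raises and all limits $L,U$ on the opening bet, the value is $\frac12(1-\|F_*\|^{-2})$, where $F_*$ is the point of least norm in a recursively defined convex set (Theorem \ref{thm:value}).
\item \textbf{Unlimited Raises:} With unrestricted opening bets, the uncapped game has a value, and it is the limit of the capped values (Theorem \ref{thm:uncapped}).
\item \textbf{Self-Imposed Limits:} For every $k\ge1$, including $k=\infty$, opening bets outside a fixed compact interval are never needed and carry a uniform penalty (Theorem \ref{thm:limits}).
\item \textbf{Nash Equilibrium with One Raise:} We solve the unrestricted game for $k=1$. There are $0<L^*<U^*<\infty$ such that limits $L,U$ cost the bettor nothing exactly when $L\le L^*$ and $U\ge U^*$ (Theorem \ref{thm:one}).
\end{itemize}

\subsection{Outline}

Sections \ref{sec:prelim} and \ref{sec:game} fix the notation and the rules. Section \ref{sec:solving} builds strategies from monotone functions, and Section \ref{sec:value} uses them to find the value. Section \ref{sec:limits} derives the bet limits, Section \ref{sec:one} presents the one-raise equilibrium, and Section \ref{sec:conclusion} discusses the results. The longer proofs are in the appendices.

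\section{Preliminaries and Conventions}\label{sec:prelim}

\subsection{Game-Theoretic Concepts}

Strategies are measurable and may use private randomization. Since payoffs are unbounded, we build integrability into the definition of value. A strategy \emph{holds the opponent to $v$} if, against every opposing strategy, the opponent's payoff has integrable positive part and expectation at most $v$. A game has \emph{value} $V$ if, for every $\varepsilon>0$, the caller can hold the bettor to $V+\varepsilon$ and the bettor can hold the caller to $-V+\varepsilon$. A strategy that does this with $\varepsilon=0$ is \emph{optimal}. A pair of optimal strategies is a Nash equilibrium.

\subsection{Conventions}

\begin{description}[style=nextline, leftmargin=1em]
\item[Units:] As in \cite{spears}, bet sizes $s,L,U$ and values $V$ are measured in initial pots. A player's \emph{stake} is his or her total contribution, measured in antes. One pot is two antes, so a bet of $s$ pots brings the stake from $1$ to $J=1+2s$.

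\item[Hands:] We describe a hand by its \emph{rank} in $[0,1]$. The smaller rank wins.

\item[Monotone Functions:] Let $\cD$ be the cone of nonnegative, nonincreasing, right-continuous functions on $(0,\infty)$ that are integrable near $0$. Write $\chi_J$ for the indicator of $(0,J)$, and put
\[
\hat F(z)=\int_0^zF,\qquad \ip FG=\int_0^\infty FG\in[0,\infty],\qquad (T_JF)(z)=\frac{F(z/J)}J .
\]
The norm is $\|F\|=\ip FF^{1/2}$. We say that $G$ \emph{dominates} $F$, written $F\preceq G$, if $\hat F\le\hat G$. Every $H\in\cD$ is a positive integral of indicators $\chi_y$ with $y\le\infty$. Hence $F\preceq G$ implies $\ip FH\le\ip GH$, and therefore $\|F\|\le\|G\|$.

\item[Excess:] For $t\ge0$ let
\[
\Phi(F,t)=\int_0^\infty(F(z)-t)_+\,dz=\sup_{z\ge0}\,(\hat F(z)-tz).
\]
This is monotone in $F$ under $\preceq$, and $\int_0^1\Phi(F,t)\,dt\le\frac12\|F\|^2$.

\item[Mixtures and Covers:] A \emph{mixture} of a set $\cM\subseteq\cD$ is a function $\int\gamma\,d\mu(\gamma)$, where $\mu$ is a probability measure on $\cM$. A function $F\in\cD$ \emph{covers} $\cM$ if $\ip F\gamma\ge2$ for all $\gamma\in\cM$.

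\item[Topology:] Unless $L^2$ is mentioned, convergence means pointwise convergence of $\hat F$. By Helly's theorem, the functions in $\cD$ bounded by $2$ form a compact metrizable space. On this space, pairing with a fixed member of $\cD$ of bounded support is continuous. The mixtures of any compact subset form a compact convex set.
\end{description}

\section{Limit Continuous Poker with Raises}\label{sec:game}

\begin{definition}
Let $k\in\{0,1,\dots,\infty\}$ and $0\le L\le U\le\infty$, with $L<\infty$ and $U>0$. The zero-sum game $\Gamma_k(L,U)$ between the bettor (he) and the caller (she) has the following rules.
\begin{itemize}
\item Each player has stake $1$ and privately receives an independent uniform rank.
\item The bettor either checks, which leads to a showdown, or bets a real amount $s>0$ with $L\le s\le U$.
\item A player whose opponent has the larger stake $J$ may fold, or may call by matching $J$, which leads to a showdown. If fewer than $k$ raises have been made, the player may instead raise to any stake $K>J$. The opening bet does not count as a raise.
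\item A player who folds, or who loses a showdown, pays his or her stake to the opponent.
\end{itemize}
We write $V_k(L,U)$ for the value to the bettor, and abbreviate $\Gamma_k=\Gamma_k(0,\infty)$ and $V_k=V_k(0,\infty)$.
\end{definition}

Thus $\Gamma_0(L,U)$ is LCP and $\Gamma_0$ is Newman's game. When $k=\infty$, an endless sequence of raises pays $0$. This choice is immaterial, since every strategy that we construct forces the hand to end.

\section{Solving the Game}\label{sec:solving}

We will give each hand a \emph{target}, which can be thought of as the stake it aims to play for against an equal hand. Stronger hands have higher targets, and bluffs have target $0$. The hands that make a given bet are then summarized by one function, proportional to the mass of hands whose target exceeds $z$. Throughout this section $k$ is finite and stakes are at least $1$.

\subsection{Sound Ranges}

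\begin{definition}
A \emph{range at $J$} is a function $F\in\cD$ equal to $1/J$ on $(0,J)$. Let $\cR^0_J$ be the set of all ranges at $J$. For $k\ge1$, the set $\cR^k_J$ of \emph{sound} ranges consists of the ranges $F$ at $J$ such that
\begin{equation}\label{eq:sound}
(J+K)\ip F{F'}\ge2\qquad\text{for all }K>J\text{ and }F'\in\cR^{k-1}_K .
\end{equation}
The set $\cM^k_J$ of \emph{moves} consists of the \emph{call} $2\chi_J$ and, if $k\ge1$, the \emph{raises} $(J+K)F'$ with $K>J$ and $F'\in\cR^{k-1}_K$.
\end{definition}

The superscript counts the remaining raises, and $\cR^k_J$ is the set of ranges at $J$ that cover $\cM^k_J$. If $JF$ and $KF'$ are the survival functions of independent targets $X$ and $X'$, then \eqref{eq:sound} says that $\E\min(X,X')$ is at least the harmonic mean of $J$ and $K$.

Two ranges at $1$ will recur:
\[
h(z)=\begin{cases}1&z<1\\ \dfrac2{(1+z)^2}&z\ge1,\end{cases}
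\qquad
\ell(z)=\begin{cases}1&z<1\\ 1/9&1\le z<4\\ \dfrac4{(2+z)^2}&z\ge4.\end{cases}
\]
Their squared norms are $\|h\|^2=7/6$ and $\|\ell\|^2=86/81$.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $\cR^k_J=T_J\cR^k_1$ and $\cR^1_J\subseteq\cR^3_J\subseteq\dots\subseteq\cR^2_J\subseteq\cR^0_J$.
\item A range $F$ at $J$ lies in $\cR^1_J$ if and only if $F\succeq T_Jh$.
\item If $k\ge1$ and $F\in\cR^k_J$, then $\hat F(z)\ge 2z/(z+2J)$ for all $z$. Consequently $\int F\ge2$ and $F\succeq T_J\ell$.
\item Suppose that $F$ covers a subset of $\cM^k_J$ containing the call. Let $F^\circ\preceq F$ have primitive $\min(\hat F(z),z/J)$. Then $F^\circ$ is a range at $J$ that covers the same set. It has bounded support if $F$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Scaling follows from $\ip{T_\sigma F}{T_\sigma F'}=\ip F{F'}/\sigma$. The inclusions hold because $\cR^0$ contains every range and the step from $\cR^{k-1}$ to $\cR^k$ reverses inclusions.

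(b) The smallest range at $K$ is $\chi_K/K$. So \eqref{eq:sound} says that $\hat F(K)\ge2K/(J+K)=\hat h(K/J)$ for all $K>J$.

(c) By (a) and (b), $\chi_{2K}/K\in\cR^1_K\subseteq\cR^{k-1}_K$. Using it in \eqref{eq:sound} with $K=z/2$ gives the bound for $z>2J$. For $z\le2J$, use $\hat F(z)\ge\min(z/J,1)$. Concavity of $\hat F$ on $[J,4J]$ then gives $F\succeq T_J\ell$.

(d) Covering the call means that $\hat F(J)\ge1$. By concavity, there is $z_0\in[J,\infty]$ such that the minimum equals $z/J$ up to $z_0$ and equals $\hat F$ afterwards. If $F$ has bounded support, then $z_0$ is finite. A raise $\gamma$ to $K$ equals $(J+K)/K$ on $(0,K)$. If $K\ge z_0$, then $\ip{F^\circ}\gamma=\ip F\gamma$. Otherwise $\ip{F^\circ}\gamma\ge(J+K)/J\ge2$.
\end{proof}

\subsection{From Ranges to Strategies}

The next two lemmas are proved in Appendix \ref{app:strategy}. The first, applied to $A=(J+K)F$, shows that a sound range can be split into calls and sound re-raises after any raise. The second turns such a splitting into a strategy.

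\begin{lemma}\label{lem:decomp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Each $\cR^k_K$ is compact.
\item Let $A\in\cD$ satisfy $\ip AF\ge2$ for every $F\in\cR^k_K$ of bounded support. Then this inequality holds for every $F\in\cR^k_K$, and $A$ dominates a mixture of the closure of $\cM^k_K$. If $A$ is integrable, it dominates a mixture of $\cM^k_K$ itself.
\end{enumerate}
\end{lemma}

By (a) and scaling, taking the closure of $\cM^k_K$ for $k\ge1$ adds only \emph{degenerate moves}. These are the constant function $1$ and the zero raises $2KF'$ with $F'\in\cR^{k-1}_K$. A zero raise is pointwise at least the call.

\begin{lemma}\label{lem:strategy}
Suppose that a player with uniform rank and stake $J$ faces a stake $K\ge J$, with $k$ raises remaining. Let $G$ be an integrable mixture of $\cM^k_K$, and let $n\in[0,1]$. She has a strategy, which folds with probability $1-n$ and otherwise draws its move from the mixture, against which an opponent of rank $t$ expects at most
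\[
J-n(J+K)+2\,\Phi(nG/2,\,t)
\]
antes, however he plays. Her expected final stake is at most $J+(k+1)n\int G$.
\end{lemma}

\subsection{The Opening Bet}

The \emph{opening moves} of $\Gamma_k(L,U)$ are the check $2\chi_1$ and the functions $(1+J)F'$, where $J=1+2s$ for a permitted bet $s$ and $F'\in\cR^k_J$. They form a subset of $\cM^{k+1}_1$, and the whole of it in $\Gamma_k$. A \emph{cover of the game} is a cover of its opening moves. A cover $F$ has \emph{slack $\delta$ at $J$} if
\[
(1+J)\ip F{F'}\ge2(1+\delta)\qquad\text{for all }F'\in\cR^k_J .
\]

\begin{lemma}\label{lem:root}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $G$ is an integrable mixture of opening moves, the bettor can hold the caller to $\frac14\|G\|^2-1$ antes.
\item Let $F\in L^1\cap L^2$ be a cover of the game, and put $a=\|F\|^{-2}$. Suppose that $F$ has slack $\delta(J)\ge0$ at each permitted $J$, where $\delta$ is measurable and $a(1+\delta)\le1$. Then the caller has a strategy, with uniformly bounded expected stake, against which every bettor strategy earns at most $1-a-2a\,\E[\delta(J)]$ antes. Here $J$ is the opening stake, and $\delta=0$ for a check.
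\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{lem:strategy} with $J=K=n=1$ and integrate over $t$. An opponent never wins more than the player's final stake, which gives the required integrability.

(b) Facing the stake $J$, the caller applies Lemma \ref{lem:decomp} to $A=(1+J)F/(1+\delta(J))$ to get a mixture $G\preceq A$. She then applies Lemma \ref{lem:strategy} with $n=2a(1+\delta(J))/(1+J)\le1$. Since $nG/2\preceq aF$, her expected stake is at most $1+2(k+1)\int F$, and a bettor of rank $t$ expects at most
\[
1-2a-2a\delta(J)+2\Phi(aF,t).
\]
A check earns $1-2t$, which obeys the same bound because $\Phi(aF,t)\ge a\hat F(1)-t\ge a-t$. Integrating over $t$ and using $a^2\|F\|^2=a$ finishes the proof.
\end{proof}

Every cover has $\hat F(1)\ge1$, so $a\le1$ and the choice $\delta=0$ is always allowed.

\section{Game Value}\label{sec:value}

\begin{theorem}\label{thm:value}
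Let $k$ be finite. The game $\Gamma_k(L,U)$ has a unique cover $F_*$ of least norm, and its value is
\[
V_k(L,U)=\frac12\left(1-\frac1{\|F_*\|^2}\right).
\]
Moreover, $F_*=1$ on $(0,1)$, and $G_*=2F_*/\|F_*\|^2$ is the unique mixture of opening moves of least norm. In $L^2$, $F_*$ is a limit of covers of bounded support, and $G_*$ is a limit of finite mixtures of opening moves of bounded support.
\end{theorem}

\begin{proof}
Define $G_*$ as the point of least norm in the $L^2$-closed convex hull of the opening moves of bounded support. Put $F_*=2G_*/\|G_*\|^2$, so that $\|F_*\|\|G_*\|=2$. By the projection inequality, $F_*$ covers the opening moves of bounded support. By Lemma \ref{lem:decomp}(b), applied to $A=(1+J)F_*$, it covers all opening moves. Hence every mixture $G$ satisfies $\ip{F_*}G\ge2$. By Cauchy--Schwarz, $\|G\|\ge\|G_*\|$, with equality only if $G=G_*$.

By compactness, $G_*$ is a mixture of opening moves and degenerate moves. The constant function has weight zero because $G_*\in L^2$. Replacing zero bets by checks does not increase the norm, so $G_*$ is a mixture of opening moves. Therefore every cover $F$ satisfies $\ip F{G_*}\ge2$, that is,
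\begin{equation}\label{eq:proj}
\ip F{F_*}\ge\|F_*\|^2 .
\end{equation}
So $F_*$ is the unique cover of least norm. By Lemma \ref{lem:basic}(d), $F_*=F_*^\circ$, which equals $1$ on $(0,1)$.

The covers of bounded support form a convex set containing $2\chi_1$. Let $F_0$ be the point of least norm in its $L^2$ closure. Then $A=2F_0/\|F_0\|^2$ has pairing at least $2$ with each such cover. By Lemma \ref{lem:sep}, $A$ dominates a mixture of the closure of the opening moves. Removing degenerate moves as before gives $\|G_*\|\le\|A\|$, so $\|F_0\|\le\|F_*\|$. Since $F_0$ satisfies \eqref{eq:proj}, we get $F_0=F_*$.

Finally, apply Lemma \ref{lem:root} to the approximations of $G_*$ and $F_*$. The two bounds on the bettor's payoff tend to $1-\frac14\|G_*\|^2$ and $1-\|F_*\|^{-2}$ antes, and these numbers are equal.
\end{proof}

Since $F_*$ is a cover and $\ip{F_*}{G_*}=2$, any representation of $G_*$ as a mixture satisfies
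\begin{equation}\label{eq:tight}
\ip{F_*}\gamma=2\qquad\text{for almost every move $\gamma$ used.}
\end{equation}

\subsection{Special Cases}

\begin{remark}[No Raises]
For $k=0$, a function is a cover exactly when $\hat F(J)\ge2J/(1+J)$ for $J=1$ and for $J\in[1+2L,1+2U]$. Taking the least concave majorant shows that $F_*$ equals $1/(2+2L)$ on $(1,1+2L)$, equals $2/(1+z)^2$ on $(1+2L,1+2U)$, and vanishes afterwards. With $r,t$ as in \eqref{eq:spears},
\[
\|F_*\|^2=1+\frac{r(1-r)}2+\frac{(1-r)^3-t^3}6=\frac{7-r^3-t^3}6 .
\]
This recovers Spears's formula.
\end{remark}

\begin{remark}[One Bet Size and One Raise]
Let $k=1$ and $L=U=s$. By Lemma \ref{lem:basic}(b), $G_*$ lies on the segment from $2\chi_1$ to $(1+J)T_Jh$, where $J=1+2s$. Minimizing the norm along this segment gives
\[
V_1(s,s)=\frac{(J-1)^2}{2J\left(\frac76(1+J)^2-4\right)} .
\]
In particular, $V_1(1,1)=\frac1{22}$. Also $V_1(\frac12,\frac12)=\frac1{26}$ and $V_1(2,2)=\frac4{95}$, so the symmetry $V_0(L,U)=V_0(1/U,1/L)$ of \cite{spears} does not survive a raise.
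\end{remark}

\subsection{Value Convergence}

Enlarging the set of opening moves can only decrease $\|G_*\|$. Lemma \ref{lem:basic}(a) and the two remarks therefore give
\[
\tfrac1{22}\le V_1\le V_3\le\dots\le V_2\le V_0=\tfrac1{14}.
\]
In every $\Gamma_k$ with $k$ finite, we thus have
\begin{equation}\label{eq:normbounds}
\tfrac{11}{10}\le\|F_*\|^2\le\tfrac76 .
\end{equation}

\begin{theorem}\label{thm:uncapped}
The least-norm covers of the games $\Gamma_k$ converge in $L^2$ as $k\to\infty$. The game $\Gamma_\infty$ has a value, and $V_\infty=\lim_kV_k$.
\end{theorem}

The proof is in Appendix \ref{app:uncapped}.

\section{Self-Imposed Bet Limits}\label{sec:limits}

\begin{theorem}\label{thm:limits}
Let $k\in\{1,2,\dots,\infty\}$. Put $L_k=0.45$ if $k$ is odd or infinite, and $L_k=0.3$ otherwise.
\begin{enumerate}[label=(\alph*)]
\item If $L\le L_k$ and $U\ge200$, then $\Gamma_k(L,U)$ has value $V_k$.
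\item There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$, the caller has a strategy in $\Gamma_k$ against which every bettor strategy earns at most $V_k+\varepsilon-c\alpha$, where $\alpha$ is its probability of making an opening bet outside $(L_k,200)$. In particular, an optimal bettor strategy must have $\alpha=0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:tight}, $G_*$ does not use stakes at which $F_*$ has positive slack. We look for slack at both ends. In the two lemmas below the game is $\Gamma_k$, with $1\le k<\infty$.

\subsection{Small Bets}

\begin{lemma}\label{lem:small}
Every cover $F$ has slack $10^{-5}$ at all $J\in(1,1.6]$. If in addition
\begin{equation}\label{eq:extra}
\ip F{F'}\ge1.1\qquad\text{for all }F'\in\cR^k_1,
\end{equation}
then $F$ has slack $10^{-5}$ at all $J\in(1,1.9]$.
\end{lemma}

\begin{proof}
Fix $F'\in\cR^k_1$ and put $\Theta(J)=J\ip F{T_JF'}=\int F(z)F'(z/J)\,dz$. This is a positive integral of functions $J\mapsto\min(y,Jy')$, so it is concave. Suppose that $b>1$ and
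\[
\Theta(1)\ge1+\left(\frac{b-1}{b+1}\right)^2 .
\]
Since $F$ is a cover, we also have $\Theta(b)\ge2b/(1+b)$. Concavity gives $\Theta(J)\ge2(b^2+J)/(1+b)^2$ on $[1,b]$, and so
\[
(1+J)\ip F{T_JF'}\ge2\left(1+\frac{(b-J)^2}{J(1+b)^2}\right).
\]
By Lemma \ref{lem:basic}(c) and (d), both $F$ and $F'$ dominate $\ell$. Hence $\Theta(1)\ge86/81$, which allows $b=1.65$. Condition \eqref{eq:extra} allows $b=1.92$. In each case the last fraction exceeds $10^{-5}$ on the stated interval.
\end{proof}

\subsection{Large Bets}

In Newman's game $\int F_*=2$, and arbitrarily large bets just break even. With raises, the integral exceeds $2$. We prove this by asking what happens when the bettor scales up all his stakes at once.

\begin{lemma}\label{lem:large}
We have $\hat F_*(400)\ge2.005$.
\end{lemma}

\begin{proof}
Since $F_*$ is a multiple of a mixture of opening moves, we can write
\begin{equation}\label{eq:rep}
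F_*=q\chi_1+B,\qquad B=\int JF\,d\pi(J,F),
\end{equation}
where $q\ge0$ and $\pi$ is a finite measure on pairs with $J>1$ and $F\in\cR^k_J$. Its total mass is $p=1-q$, because $F_*=1$ on $(0,1)$. Put
\[
\theta=\frac{J-1}{J+1},\qquad m_1=\int\theta\,d\pi,\qquad m_2=\int\theta^2\,d\pi .
\]

\emph{Step 1: the first moment.} By \eqref{eq:tight}, $\ip{F_*}{JF}=2J/(1+J)=1+\theta$ almost everywhere. Hence
\begin{equation}\label{eq:m1}
pq+\|B\|^2=\ip{F_*}B=p+m_1,\qquad \|F_*\|^2=1+m_1 .
\end{equation}
By \eqref{eq:normbounds}, $m_1\ge0.1$.

\emph{Step 2: dilation.} For $\sigma\ge1$, the range $T_\sigma F$ lies in $\cR^k_{\sigma J}$. Using the covering inequality and then Cauchy--Schwarz,
\[
\int\frac{2\sigma J}{1+\sigma J}\,d\pi\le\int_0^\infty F_*(z)B(z/\sigma)\,dz\le pq+\sqrt\sigma\,\|B\|^2 .
\]
The two ends agree at $\sigma=1$. Comparing their right derivatives there gives $\int(1-\theta^2)\,d\pi\le\|B\|^2$. By \eqref{eq:m1}, this says
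\begin{equation}\label{eq:virial}
m_1+m_2\ge p(1-p).
\end{equation}

\emph{Step 3: the mass below $400$.} Let $y=2+16\theta^2$. Then
\[
\frac y{2J}=1-\frac{2\theta(1-2\theta)^2}{1+\theta}.
\]
If $\theta\le0.6$, then $y/(2J)\le1$ and $y\le8$. If $\theta\ge0.6$, then $y/(2J)\le0.97$ and $y\le18$. In both cases $y\left(\frac1{2J}+\frac1{400}\right)\le1.02$. Lemma \ref{lem:basic}(c) now gives
\[
J\hat F(400)\ge\left(\frac1{2J}+\frac1{400}\right)^{-1}\ge0.98\,y .
\]
Integrating against $\pi$,
\[
\hat F_*(400)\ge q+0.98\,(2p+16m_2)=1+E,\qquad E=0.96\,p+15.68\,m_2 .
\]

\emph{Step 4: the bound $E\ge1.005$.} There are three cases.
\begin{itemize}
\item Let $p\le0.19$. By Cauchy--Schwarz, $m_2\ge m_1^2/p\ge0.01/p$. So $E\ge0.96p+0.1568/p$. This bound decreases in $p$ on the given range and exceeds $1.007$ at $p=0.19$.
\item Let $0.19\le p\le0.6$. Since $\theta\le\frac14+\theta^2$, inequality \eqref{eq:virial} gives $m_2\ge\frac12p(0.75-p)$. So $E\ge0.96p+7.84p(0.75-p)$. This bound is concave and exceeds $1.016$ at both endpoints.
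\item Let $p\ge0.6$. By Lemma \ref{lem:small} and \eqref{eq:tight}, $J>1.6$ almost everywhere. So $m_2\ge(3/13)^2p$, and $E\ge1.79p>1.07$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}(a) for finite $k$]
For any $F\in\cD$, any $J\ge400$ and any range $F'$ at $J$,
\begin{equation}\label{eq:largeslack}
(1+J)\ip F{F'}\ge\hat F(J)\ge\hat F(400).
\end{equation}
So $F_*$ has positive slack for $J\ge400$ by Lemma \ref{lem:large}, and for $J\le1.6$ by Lemma \ref{lem:small}. If $k$ is odd, then $\cR^k_1\subseteq\cR^{k+1}_1$ consists of covers. In that case \eqref{eq:proj} and \eqref{eq:normbounds} show that $F_*$ satisfies \eqref{eq:extra}, and the slack extends to $J\le1.9$.

By \eqref{eq:tight}, $G_*$ is therefore a mixture of opening moves of $\Gamma_k(L,U)$. It has least norm among them, so Theorem \ref{thm:value} gives $V_k(L,U)=V_k$.
\end{proof}

Part (b) and the case $k=\infty$ are proved in Appendix \ref{app:penalty}.

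\section{Nash Equilibrium with One Raise}\label{sec:one}

With one raise, we can characterize the limits exactly. Define the kernel
\[
W(J,K)=\frac{2K^2}{(J+K)^3}+16K^2\int_{\max(J,K)}^\infty\frac{y^2\,dy}{(J+y)^3(K+y)^3}.
\]
For a function $w$ on an interval $[J_0,J_1]$, with integral $p$, put
\[
F_w(z)=(1-p)\chi_1(z)+\int_{J_0}^{J_1}h(z/K)\,w(K)\,dK,
\]
\[
\Psi_w(J)=\int_0^\infty F_w(z)\,h(z/J)\,dz-\frac{2J}{1+J}.
\]

\begin{theorem}\label{thm:one}
There is exactly one triple $(J_0,J_1,w)$, with $1.9\le J_0<J_1<\infty$ and with $w$ positive, continuous and of integral $p\le1$, such that
\begin{gather}
w(J)+4\int_{J_0}^{J_1}W(J,K)\,w(K)\,dK=\frac{16}{(1+J)^3}\qquad(J_0\le J\le J_1),\label{eq:fredholm}\\
\Psi_w(J_0)=\Psi_w'(J_0)=0.\label{eq:fit}
\end{gather}
Put $L^*=(J_0-1)/2$, $U^*=(J_1-1)/2$ and $1/a=1+\int_{J_0}^{J_1}\frac{J-1}{J+1}w(J)\,dJ$. Then $0.45<L^*<U^*<200$, and the following hold.
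\begin{enumerate}[label=(\alph*)]
\item In $\Gamma_1$ we have $F_*=F_w$ and $V_1=(1-a)/2$.
\item The game $\Gamma_1$ has a Nash equilibrium in which the bettor checks with probability $a(1-p)$ and opens to the stake $J$ with density $\frac{2aJ}{1+J}w(J)$ on $[J_0,J_1]$.
\item Every optimal bettor strategy in $\Gamma_1$ almost surely checks or bets within $[L^*,U^*]$.
\item We have $V_1(L,U)=V_1$ if and only if $L\le L^*$ and $U\ge U^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:one}. A coarse numerical solution suggests that $L^*$ is near $0.7$ and that $U^*$ lies between $2$ and $2.5$. These estimates are not certified and are not used anywhere.

The equilibrium play has a short description. Give each rank $u<a$ the target $X(u)=\sup\{z:aF_*(z)>u\}$.
\begin{itemize}
\item The bettor value bets the ranks below $ap$, checks those in $(ap,a)$, and bluffs with the rest.
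\item A fraction $(J-1)/(2J)$ of his bets to $J$ are bluffs. The targets of the other hands making this bet have survival function $h(z/J)$. So half of them have target exactly $J$, and the other half are stronger hands waiting for a raise.
\item Facing $J\in[J_0,J_1]$, the caller raises to $X(u)$ whenever $X(u)>J$. She calls with the other ranks below $a\hat F_*(J)/J$. From her weaker hands, she adds $(K-J)/(K+J)$ bluff raises to $K$ for each value raise to $K$, and she folds the rest.
\item Facing a raise to $K$, the bettor calls with the strongest fraction $(1+J)/(J+K)$ of the hands with which he bet to $J$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of Key Results}

With any finite number of no-limit raises, the value of continuous poker is determined by one projection in $L^2$. The unrestricted game with no cap is the limit of these games. The limits $L$ and $U$, which are part of the rules in LCP, become a consequence of optimal play as soon as a raise is possible.

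\subsection{Strategic Insights}

\textbf{Small Bets:} A check guarantees a showdown, while even the smallest bet exposes the bettor to a raise. In Lemma \ref{lem:small}, this fixed cost appears as the gap $\Theta(1)>1$.

\textbf{Large Bets:} A huge bet is called so rarely that it gains only a bounded amount, even with the best hand. Once the opponent raises ordinary bets, the best hands earn more by making those bets. This is the meaning of Lemma \ref{lem:large}.

\textbf{Raise Sizes:} In the one-raise equilibrium, the size of the bet decides whether a given hand raises for value. The stake to which that hand raises depends on the hand alone.

\subsection{Limitations}

A check ends the hand in our model, and the proofs use the scale invariance of the raising rules. They do not cover finite stacks or a compulsory minimum raise. For $k\ge2$, the value is given by a variational formula, and we construct only $\varepsilon$-optimal strategies. The constants in Theorem \ref{thm:limits} are not optimized, and $200$ is probably far too large.

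\subsection{Future Directions}

Do the opening bets fill an interval for every $k$? Is the half-pot rule valid in $\Gamma_\infty$, with $0.45$ replaced by $0.5$? Does a maximum bet still appear when the caller may bet after a check?

\appendix

\section{Strategy Construction: Complete Proofs}\label{app:strategy}

\begin{lemma}\label{lem:sep}
Let $\cM\subseteq\cD$ be compact, with $\chi_1\le\gamma\le2$ for all $\gamma\in\cM$. Suppose that $A\in\cD$ satisfies $\ip AF\ge2$ for every cover $F$ of $\cM$ with bounded support. Then $A$ dominates a mixture of $\cM$.
\end{lemma}

\begin{proof}
Suppose not. By compactness, there are finitely many points $z_i$ such that no mixture $G$ has $\hat G(z_i)\le\hat A(z_i)$ for all $i$. Separate the compact convex set of vectors $(\hat G(z_i))_i$ strictly from this orthant. We obtain weights $\rho_i\ge0$, not all zero, such that $F=\sum_i\rho_i\chi_{z_i}$ satisfies $\min_G\ip FG>\ip FA$. Scale $F$ so that the minimum is $2$. Then $F$ is a cover of bounded support with $\ip AF<2$, a contradiction.
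\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
Part (a) is clear for $k=0$. We prove (b) for $k$, assuming (a) for $k-1$ if $k\ge1$, and then deduce (a) for $k+1$. This gives both parts by induction.

Let $\cM$ be the closure of $\cM^k_K$. If $k=0$, it consists of the call alone. If $k\ge1$, it consists of moves and degenerate moves. Every $F\in\cR^k_K$ covers $\cM$, since a zero raise is at least the call and, for $k\ge1$, we have $\int F\ge2$ by Lemma \ref{lem:basic}(c).

Let $F$ be a cover of $\cM$ with bounded support. Then $F^\circ\in\cR^k_K$ has bounded support, so $\ip AF\ge\ip A{F^\circ}\ge2$. Lemma \ref{lem:sep} provides a mixture $G\preceq A$ of $\cM$. Hence $\ip AF\ge\ip GF\ge2$ for every $F\in\cR^k_K$. If $A$ is integrable, the constant function has weight zero in $G$, and replacing zero raises by calls only decreases $G$. This proves (b).

By (b), membership in $\cR^{k+1}_J$ can be tested in \eqref{eq:sound} using only functions $F'$ of bounded support. Each such test is a closed condition on the compact set of ranges at $J$. This proves (a) for $k+1$.
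\end{proof}

The mixing measure in Lemma \ref{lem:decomp} can be chosen as a Borel function of $(K,A)$. Indeed, the triples $(K,A,\mu)$ in which $\mu$ is carried by the closure of $\cM^k_K$ and $\int\gamma\,d\mu\preceq A$ form a closed set with compact sections. A Borel set with compact sections has a Borel selector \cite[Theorem 18.18]{kechris}, and the replacement of zero raises by calls is Borel. We fix such a choice, so that the strategies below are measurable.

\begin{proof}[Proof of Lemma \ref{lem:strategy}]
We use induction on $k$. Let $G=\int\gamma\,d\mu$.

\emph{The strategy.} Consider the following experiment. With probability $1-n$, the action is a fold and $X=0$. Otherwise draw $\gamma$ from $\mu$, and then draw $X\ge0$ with $\Pb(X>z\mid\gamma)=\gamma(z)/2$ for $z>0$. Overall, $\Pb(X>z)=nG(z)/2$. Let $u$ be the quantile of $X$ counted from the top, with ties broken uniformly at random. Then $u$ is uniform, and $X$ is almost surely a nonincreasing function of $u$. The player identifies $u$ with her rank and draws her action from its conditional law given $u$.

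Put $t_\gamma=\Pb(u<t\mid\gamma)$. The events $\{X>z\}$ and $\{u<t\}$ are nested, so
\[
\Pb(X>z,\ u\ge t)=\bigl(\Pb(X>z)-\Pb(u<t)\bigr)_+ .
\]
The same identity holds conditionally on $\gamma$. Integrating over $z$ gives
\begin{equation}\label{eq:split}
\Phi(nG/2,t)=n\int\Phi(\gamma/2,t_\gamma)\,d\mu(\gamma).
\end{equation}
After drawing $\gamma$, she replaces $u$ by its quantile $u'$ in the conditional law given $\gamma$, again breaking ties at random. Given $\gamma$, the new rank $u'$ is uniform. Apart from a null event, she holds the better hand exactly when $u'<t_\gamma$.

\emph{The payoff.} We claim that, given $\gamma$, the opponent expects at most
\begin{equation}\label{eq:claim}
-K+2\Phi(\gamma/2,t_\gamma).
\end{equation}
If $\gamma=2\chi_K$, he gets $K(1-2t_\gamma)$, which equals \eqref{eq:claim}. Otherwise $\gamma=(K+K')F$ with $F\in\cR^{k-1}_{K'}$, and $F$ is almost surely integrable. She raises to $K'$, and he has up to three options.
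\begin{itemize}
\item A fold gives him $-K$.
\item A call gives him
\[
K'(1-2t_\gamma)=-K+2K'\left(\frac{K+K'}{2K'}-t_\gamma\right).
\]
This is at most \eqref{eq:claim}, since $\gamma/2=(K+K')/(2K')$ on $(0,K')$.
\item If $k\ge2$, he may raise to some $K''>K'$. By soundness of $F$ and Lemma \ref{lem:decomp}, there is a mixture $G'\preceq(K'+K'')F$ of $\cM^{k-2}_{K''}$. She applies the induction hypothesis with $n'=(K+K')/(K'+K'')\le1$. Since $n'G'\preceq\gamma$, he expects at most $K'-(K+K')+2\Phi(\gamma/2,t_\gamma)$, which is \eqref{eq:claim}.
\end{itemize}
He wins $J$ when she folds at the outset. Averaging \eqref{eq:claim} and using \eqref{eq:split} gives the stated bound.

\emph{The stake.} The move $\gamma$ brings her stake to at most $\int\gamma$. After a re-raise, her expected final stake is at most $K'+(k-1)n'\int G'\le k\int\gamma$, by induction. Averaging gives the bound $J+(k+1)n\int G$. The opponent's payoff is at most her final stake, so its positive part is integrable. This justifies the conditioning above.
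\end{proof}

\section{Unlimited Raises: Complete Proof}\label{app:uncapped}

Let $P_yF$ be obtained from $F$ by replacing it on $(0,y)$ with its average there. The operator $P_y$ preserves $\cD$ and is symmetric for the pairing. On $L^2$ it is an orthogonal projection. Also $\|P_yF\|\to0$ as $y\to\infty$ for each $F\in L^2$, as one sees by approximating $F$ with functions of bounded support.

\begin{lemma}\label{lem:depth}
Let $m\ge0$, $i\ge m+1$, $j\ge m$ and $K>J$. If $F\in\cR^i_J$, $F'\in\cR^j_K$ and $0<y\le(9/8)^mJ$, then
\[
(J+K)\ip F{F'+P_yF'}\ge2 .
\]
\end{lemma}

\begin{proof}
If $m=0$, then $P_yF'=F'$ and $\ip F{F'}\ge1/K$, which suffices. Let $m\ge1$. If $K\le\frac98J$, then Lemma \ref{lem:basic}(c) gives
\[
(J+K)\ip F{F'}\ge(J+K)\ip{T_J\ell}{T_K\ell}\ge\frac{J+K}K\|\ell\|^2\ge\frac{17}9\cdot\frac{86}{81}>2 .
\]
Otherwise $y\le(9/8)^{m-1}K$. By Lemma \ref{lem:decomp}, $(J+K)F$ dominates a mixture of the closure of $\cM^{i-1}_K$. It is enough to show that $F'+P_yF'$ covers this closure. The call and the degenerate moves are covered by $F'$ alone. A raise $(K+K')F''$ has $F''\in\cR^{i-2}_{K'}$. It is covered by the case $m-1$, applied to the pair $(F',F'')$, and the symmetry of $P_y$.
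\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uncapped}]
Write $F_k\in\cR^{k+1}_1$ for the least-norm cover of $\Gamma_k$. Suppose that $i$ is odd, and that $j$ is either even or odd and larger than $i$. By Lemma \ref{lem:basic}(a), $F_j$ is a cover of $\Gamma_i$. So \eqref{eq:proj} gives
\begin{equation}\label{eq:cauchy}
\|F_j-F_i\|^2\le\|F_j\|^2-\|F_i\|^2 .
\end{equation}
The norms are bounded by \eqref{eq:normbounds}. Hence $F_1,F_3,\dots$ converges in $L^2$.

Let $k\ge2$ be even, and put $y=(9/8)^{k-1}$. By Lemma \ref{lem:depth} with $i=j=k$ and $J=1$, the function $F_{k-1}+P_yF_{k-1}$ is a cover of $\Gamma_k$. Thus
\[
\|F_k\|\le\|F_{k-1}\|+\|P_yF_{k-1}\|.
\]
The last term tends to $0$, because the odd subsequence converges and $y\to\infty$. By \eqref{eq:cauchy}, the whole sequence $F_k$ converges, and so does $V_k$.

If $k$ is odd, the last raise in $\Gamma_k$ belongs to the caller, and the bettor answers it by calling or folding. Against any bettor strategy from $\Gamma_k$, the caller therefore has no additional options in $\Gamma_\infty$. So the bettor keeps his guarantee there. If $k$ is even, the caller keeps her guarantee for the same reason. Both guarantees tend to $\lim_kV_k$.
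\end{proof}

\section{The Penalty for Extreme Bets: Complete Proof}\label{app:penalty}

\begin{proof}[Completion of the proof of Theorem \ref{thm:limits}]
(a) Let $k=\infty$. The bettor uses nearly optimal strategies of $\Gamma_j(L,U)$ for large odd $j$, whose value is $V_j$ by the finite case. The caller uses nearly optimal strategies of $\Gamma_j$ for large even $j$. As in Appendix \ref{app:uncapped}, both guarantees hold in $\Gamma_\infty(L,U)$ and tend to $V_\infty$.

(b) Keep the notation $F_j$ of Appendix \ref{app:uncapped}. If $k$ is finite, put $j=k$. If $k=\infty$, let $j$ be large and even. By Theorem \ref{thm:value}, choose a cover $F$ of $\Gamma_j$ with bounded support that is close to $F_j$ in $L^2$.

When $k$ is odd or infinite, we modify $F$ to obtain \eqref{eq:extra} for $\Gamma_j$. Put $i=j$ in the first case and $i=j-1$ in the second. Then every $F'\in\cR^j_1$ is a cover of $\Gamma_i$. Choose a finite mixture $G$ of opening moves of $\Gamma_i$ with bounded support, such that $H=\frac12\|F_i\|^2G$ is close to $F_i$. Then
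\[
\ip H{F'}\ge\|F_i\|^2\ge1.1\qquad\text{for all }F'\in\cR^j_1 .
\]
Replace $F$ by the pointwise maximum of $F$ and $H$. This is a cover of $\Gamma_j$ with bounded support that satisfies \eqref{eq:extra}. It can still be made arbitrarily close to $F_j$, using Theorem \ref{thm:uncapped} when $k=\infty$.

If $F$ is close enough to $F_j$, then $\hat F(400)\ge2.004$ by Lemma \ref{lem:large}, and $a=\|F\|^{-2}$ lies in $[\frac12,\frac{10}{11}]$ by \eqref{eq:normbounds}. By Lemma \ref{lem:small} and \eqref{eq:largeslack}, $F$ has slack $10^{-5}$ at every bet outside $(L_k,200)$. Lemma \ref{lem:root}(b) now bounds the bettor's payoff, in pots, by
\[
\tfrac12(1-a)-10^{-5}a\,\alpha .
\]
The first term can be made arbitrarily close to $V_k$. When $k=\infty$, the strategy is valid in $\Gamma_\infty$ because $j$ is even. So $c=5\cdot10^{-6}$ works.
\end{proof}

\section{The One-Raise Equilibrium: Complete Proof}\label{app:one}

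\begin{lemma}\label{lem:cross}
If $K\ge1.9$, then $(1+J)^3W(J,K)$ is strictly increasing in $J\ge1$.
\end{lemma}

\begin{proof}
For $J\le K$, this holds because $(1+J)/(J+y)$ increases in $J$ whenever $y>1$. For $J>K$, differentiate and substitute $y=Jx$. The derivative is $K^2(1+J)^2/(J+K)^3$ times
\[
Q=\frac{6(K-1)}{J+K}-\frac{2(1+J)}J+48\int_1^\infty\frac{Jx-1}{Jx}\left(\frac{(J+K)x}{K+Jx}\right)^3\frac{dx}{(1+x)^4}.
\]
Since $K\le J$,
\[
\left(\frac{(J+K)x}{K+Jx}\right)^3\ge1+\frac{3K}J\cdot\frac{x-1}{x+1},\qquad \frac{Jx-1}{Jx}\ge\frac{J-1}J .
\]
Also $\int_1^\infty(1+x)^{-4}dx=\frac1{24}$ and $\int_1^\infty(x-1)(1+x)^{-5}dx=\frac1{96}$. Therefore
\[
JQ\ge3(K-1)-2(1+J)+(J-1)\left(2+\frac{3K}{2J}\right)\ge\frac92(K-1)-4>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{Step 1: an obstacle problem.} Take any representation of $G_*$ as a mixture of opening moves of $\Gamma_1$, and replace each range at $K$ by $T_Kh$. By Lemma \ref{lem:basic}(b), the norm does not increase. So $G_*$ is unchanged, as is the distribution of stakes. Thus \eqref{eq:rep} becomes
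\[
F_*(z)=q\chi_1(z)+\int h(z/K)\,d\pi(K),
\]
where $\pi\ne0$ by \eqref{eq:normbounds}. For $J>1$, define
\[
\Theta(J)=\int_0^\infty F_*(z)h(z/J)\,dz,\qquad\Psi(J)=\Theta(J)-\frac{2J}{1+J}.
\]
The function $\Theta$ is finite, nondecreasing and concave. We have $\Psi\ge0$ because $F_*$ is a cover. By \eqref{eq:tight} and continuity, $\Psi=0$ on the support of $\pi$. The slack found in Section \ref{sec:limits} shows that this support is a compact subset of $(1.9,400)$. Let $J_0$ and $J_1$ be its least and greatest points.

\emph{Step 2: the second derivative.} Let $X,X'$ be independent with survival function $h$. Each has an atom of mass $\frac12$ at $1$ and density $4/(1+x)^3$ above $1$. Then
\[
\Theta(J)=q+\int\E\min(JX,KX')\,d\pi(K).
\]
As a measure in $J$, the second derivative of $\min(Jx,y)$ is $-x$ times the unit mass at $y/x$. We compute the contributions to $-\Theta''$ for a fixed $K$.
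\begin{itemize}
\item The event $X=X'=1$ contributes mass $\frac14$ at $K$.
\item The events $X>X'=1$ and $X'>X=1$ contribute the density $2K^2/(J+K)^3$, on $J<K$ and on $J>K$ respectively.
\item The event $X,X'>1$ contributes the density
\[
\int_{\max(1,K/J)}^\infty\frac{4x^2}{(1+x)^3}\cdot\frac{4K^2}{(K+Jx)^3}\,dx,
\]
which is the second term of $W(J,K)$ after the substitution $y=Jx$.
\end{itemize}
So, as measures on $(1,\infty)$,
\begin{equation}\label{eq:second}
\Psi''=g-\tfrac14\pi,\qquad g(J)=\frac4{(1+J)^3}-\int W(J,K)\,d\pi(K).
\end{equation}
The function $g$ is continuous, and $(1+J)^3g(J)$ is strictly decreasing by Lemma \ref{lem:cross}.

\emph{Step 3: the support is an interval.} The derivative $\Psi'$ can only jump downward. At a zero of the nonnegative function $\Psi$, both one-sided derivatives must therefore vanish. By \eqref{eq:second}, $\pi$ has no atoms, and so $J_0<J_1$.

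If $g(J_1)\le0$, then $g<0$ beyond $J_1$, and $\Psi$ would become negative. Hence $g>0$ on $(1,J_1]$. In a gap of the support inside $[J_0,J_1]$, the function $\Psi$ would be strictly convex and zero at both ends, and thus negative. So the support is all of $[J_0,J_1]$. On this interval $\Psi=0$, and \eqref{eq:second} shows that $\pi$ has the positive continuous density $w=4g$. This gives \eqref{eq:fredholm} and \eqref{eq:fit}.

Moreover, $\Psi>0$ off the interval. To the left of $J_0$, this follows from strict convexity. To the right of $J_1$, the derivative $\Psi'$ first increases from $0$ and may then decrease strictly. Its limit is nonnegative because $\Theta$ is nondecreasing. So $\Psi'>0$ on $(J_1,\infty)$.

\emph{Step 4: uniqueness.} Take any triple as in the statement. Equations \eqref{eq:fredholm}, \eqref{eq:fit} and \eqref{eq:second} give $\Psi_w=0$ and $g=w/4>0$ on its interval. The last paragraph of Step 3 gives $\Psi_w>0$ elsewhere. So $F_w$ is a cover, by Lemma \ref{lem:basic}(b). It is also a multiple of a mixture $G$ of opening moves with $\ip{F_w}G=2$. Hence $\|F_w\|\|G\|=2=\|F_*\|\|G_*\|$, which forces $F_w=F_*$. The interval is then the zero set of $\Psi$. Inside it,
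\[
-F_*'(z)=\frac12w(z)+\int_{J_0}^z\frac{4K^2}{(K+z)^3}\,w(K)\,dK .
\]
This Volterra equation of the second kind determines $w$.

\emph{Step 5: the consequences.} Part (a) follows from \eqref{eq:m1} and Theorem \ref{thm:value}.

For (b), note that $F_*$ is integrable, because $h$ is integrable and $\pi$ has compact support. So Lemma \ref{lem:root} applies to $G_*=2aF_*$ and to $F_*$ themselves, and gives optimal strategies. The stated probabilities are the weights of the moves $2\chi_1$ and $(1+J)T_Jh$ in $G_*$.

To obtain the play described in Section \ref{sec:one}, let the caller use the mixture $(1+J)P_JF_*\preceq(1+J)F_*$ at each $J\in[J_0,J_1]$. It gives the call the weight $\frac{1+J}2\bigl(\hat F_*(J)/J-F_*(J)\bigr)$. For $K>J$, it gives the raise $(J+K)\chi_K/K$ the weight $\frac{(1+J)K}{J+K}\,(-dF_*(K))$. These weights sum to $\frac{1+J}2\ip{F_*}{T_Jh}=1$. The construction in Lemma \ref{lem:strategy} then yields the stated actions.

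For (c), apply Lemma \ref{lem:root}(b) to $F_*$ with
\[
\delta(J)=\min\left(\frac{1+J}{2J}\Psi(J),\ \frac1{10}\right).
\]
This is allowed because $a\le10/11$. Since $\delta>0$ off $[J_0,J_1]$, a strategy that bets there with positive probability earns less than $V_1$.

For (d), Theorem \ref{thm:value} shows that $V_1(L,U)=V_1$ exactly when $G_*$ is a mixture of opening moves of $\Gamma_1(L,U)$. By Steps 1 to 3, the bet stakes in every representation of $G_*$ have support $\{\Psi=0\}=[J_0,J_1]$. So this happens exactly when $L\le L^*$ and $U\ge U^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bb} R. Bellman and D. Blackwell, Some two-person games involving bluffing, \emph{Proc. Nat. Acad. Sci. USA} 35 (1949), 600--605.

\bibitem{ca} B. Chen and J. Ankenman, \emph{The Mathematics of Poker}, ConJelCo, 2006.

\bibitem{cutler} W. H. Cutler, An optimal strategy for pot-limit poker, \emph{Amer. Math. Monthly} 82 (1975), 368--376.

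\bibitem{derrick} G. H. Derrick, Comments on nonlinear wave equations as models for elementary particles, \emph{J. Math. Phys.} 5 (1964), 1252--1254.

\bibitem{ffg} C. Ferguson, T. Ferguson and C. Gawargy, Uniform(0,1) two-person poker models, \emph{Game Theory and Applications} 12 (2007), 17--37.

\bibitem{fulkerson} D. R. Fulkerson, Blocking and anti-blocking pairs of polyhedra, \emph{Math. Programming} 1 (1971), 168--194.

\bibitem{hlp} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, Cambridge University Press, 1934.

\bibitem{kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{kr} S. Karlin and R. Restrepo, Multistage poker models, in \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957, 337--363.

\bibitem{ktz} T. Krityakierne, T. A. Thanatipanonda and D. Zeilberger, von Neumann and Newman pokers with finite decks, arXiv:2407.16155, 2024.

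\bibitem{pokerskill} B. Li, B. Wang and L. Huang, PokerSkill: LLMs can play expert-level poker without training or solvers, arXiv:2605.30094, 2026.

\bibitem{newman} D. J. Newman, A model for ``real'' poker, \emph{Operations Research} 7 (1959), 557--560.

\bibitem{spears} A. Spears, Limit Continuous Poker: A variant of continuous poker with limited bet sizes, arXiv:2606.01390, 2026.

\bibitem{vnm} J. von Neumann and O. Morgenstern, \emph{Theory of Games and Economic Behavior}, Princeton University Press, 1944.

\end{thebibliography}

\end{document}
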